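# Identifying Plackett-Luce Mixture Models from Logarithmically Short Augmented Rankings

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when a mixture of $k$ Plackett-Luce models is determined by the top $m$ positions of a ranking over one fixed set of responses. If scores may tie, $m\ge 2k-1$ is known to be necessary. Li et al. (2026) propose adding generated responses, and state that $m=2$ suffices once these have distinct scores. We show that this statement is false, and we determine the correct length up to an additive constant. First, for $m\le\lfloor\log_2k\rfloor$, no number of responses with distinct scores guarantees identifiability. Second, for $m\ge\lfloor\log_2k\rfloor+5$, every mixture with distinct scores on $2^{O(k\log k)}$ added responses is identifiable. Third, if the added responses are sampled independently with atomless scores, then $O(k^2\log k)$ of them suffice almost surely, for $m\ge\lfloor\log_2k\rfloor+17$. Both positive results allow arbitrary mixing weights, arbitrary scores on the original responses, and an arbitrary competing mixture.

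## 1 Introduction

We study how many positions an annotator must rank before a heterogeneous population can be recovered from its preferences. The population is modeled as a mixture of $k$ Plackett-Luce (PL) models. Each annotator faces $m'$ responses and reports the best $m$ in order. Responses are cheap to generate and long rankings are expensive to collect, so we would like to trade a larger $m'$ for a smaller $m$.

Without assumptions, this trade is limited. Zhao and Xia (2019) show that top-$m$ rankings cannot identify the mixture when $m\le 2k-2$, however large $m'$ is. In their construction, all responses but one are tied. Li et al. (2026, Section 4.1) therefore assume that the $m'-m$ augmented responses have distinct scores in every cluster. Their main proposition asserts identifiability whenever $m\ge2$ and $m'-m\ge k$.

That assertion fails already for $k=4$, $m=2$ and $m'=6$. For $\epsilon\in\{\pm1\}^3$, consider the PL model with unnormalized weights
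$$(3+\epsilon_1,\ 6-\epsilon_1,\ 9+\epsilon_2,\ 12-\epsilon_2,\ 15+\epsilon_3,\ 18-\epsilon_3).$$
All six weights are distinct, and their total is fixed. The probability of any top-two list depends on at most two of the signs. Hence the uniform mixture over $\epsilon_1\epsilon_2\epsilon_3=1$ has the same distribution as the uniform mixture over $\epsilon_1\epsilon_2\epsilon_3=-1$.

This work shows that distinct scores still reduce the required length exponentially, from at least $2k-1$ to $\log_2k+O(1)$. The table summarizes the results, with $\ell=\lfloor\log_2k\rfloor$.

| Augmented scores | Necessary $m$ | Sufficient $m$ | Augmented responses used |
|---|---|---|---|
| Arbitrary (Zhao and Xia, 2019) | $2k-1$ | $3$, for $k=2$ | $1$ |
| Distinct (this work) | $\ell+1$ | $\ell+5$ | $2^{O(k\log k)}$ |
| Sampled, atomless (this work) | $\ell+1$ | $\ell+17$ | $O(k^2\log k)$ |

The main difficulty is that the augmented scores are unknown, and they may differ arbitrarily between clusters and between two competing mixtures. We show that a linear relation among PL models persists when some of these scores are varied algebraically. We then use the resulting poles to halve the number of components in the relation, at a cost of one ranked position per halving.

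## 2 Preliminaries

Fix a prompt and index its responses by $[m']=\{1,\dots,m'\}$, where $m'>m$. Cluster $c$ gives response $i$ a score $r_c(i)\in\mathbb R$. Its weight vector $w^c$ has entries
$$w_i^c=\frac{\exp r_c(i)}{\sum_j\exp r_c(j)}.$$

**Mixtures of Plackett-Luce models.** Let $\mathcal S_{m',m}$ be the set of ordered lists of $m$ distinct responses. A PL model with weight vector $w$ gives $\sigma\in\mathcal S_{m',m}$ the probability
$$P(\sigma\mid w)=\prod_{t=1}^m\frac{w_{\sigma(t)}}{1-w_{\sigma(1)}-\dots-w_{\sigma(t-1)}}.$$
A *$k$-PL mixture* consists of at most $k$ distinct weight vectors $w^c$ and positive mixing weights $\alpha_c$ that sum to one. Clusters with the same weight vector are merged. The top-$m$ distribution of the mixture is $\sum_c\alpha_cP(\cdot\mid w^c)$.

**Problem statement.** A $k$-PL mixture is *identifiable* if no other $k$-PL mixture, up to relabeling, has the same top-$m$ distribution. We seek conditions on the true mixture alone that guarantee this. The competing mixture is unrestricted and may have ties.

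## 3 Unidentifiability with Distinct Scores

This section gives two limits on what augmentation can achieve. The first extends the example above to every $m$. It adapts the parity construction used for mixtures of permutations (Mao and Wu, 2022; see also Ammar et al., 2014).

**Proposition 3.1.** *Let $k\ge2^m$ and $m'\ge2m+2$. There are two different $k$-PL mixtures with the same top-$m$ distribution, such that every cluster of either mixture gives distinct scores to all $m'$ responses.*

Thus the proposition of Li et al. (2026) fails for every $k\ge4$, no matter how many responses are added. Case 1 of its proof derives a contradiction from a polynomial with too many roots, but that polynomial may be identically zero.

The second limit shows that short rankings require many responses. It uses the divided differences of Zhao et al. (2016), with their tied weights replaced by an arithmetic progression.

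**Proposition 3.2.** *The conclusion of Proposition 3.1 also holds whenever $(m-1)(m'-1)\le2k-3$.*

In particular, a guarantee for all distinct scores with $m=O(\log k)$ needs $m'=\Omega(k/\log k)$. Both proofs are in Appendix A.3.

## 4 Our Approach

We first state the main result and then describe the two parts of its proof.

### 4.1 Identifiability from short rankings

**Theorem 4.1.** *Let $\ell=\lfloor\log_2k\rfloor$, and let $A$ be a set of $L$ responses, for example the $L=m'-m$ augmented ones.*

*(a) Suppose that*
$$m\ge\ell+5\qquad\text{and}\qquad L\ge\big(2k(\ell+5)\big)^{2k+1}.$$
*Then every $k$-PL mixture whose clusters each have distinct scores on $A$ is identifiable.*

*(b) Suppose that the vectors $(r_1(f),\dots,r_k(f))$, $f\in A$, are independent random vectors, and that each coordinate has an atomless distribution. Suppose also that*
$$m\ge\ell+17\qquad\text{and}\qquad L\ge3k^2(\ell+233).$$
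*Then, with probability one, the mixture is identifiable simultaneously for all mixing weights and all scores outside $A$.*

By Proposition 3.1, the length in (a) is within four positions of optimal. The length in (b) is within sixteen positions of optimal, since Appendix A.3 also gives a sampled version of the counterexample.

For independent and identically distributed responses, the hypothesis of (b) says exactly that the scores in each cluster are almost surely distinct. It allows any dependence between clusters. For instance, all clusters may agree on every sampled response and differ only on a few adversarial ones. Such mixtures form a set of Lebesgue measure zero, so generic identifiability results do not cover them.

### 4.2 Varying the augmented scores

Two mixtures with the same distribution give a linear relation among $N\le2k$ PL models. Each response $f$ then defines a point $w_f=(w_f^c)_c\in\mathbb C^N$. We show that, for a suitable set of augmented responses, the identities we need remain true when each $w_f$ moves independently on an algebraic variety. In (a), this follows from polynomial interpolation and Bézout's inequality. In (b), it follows from counting transcendence degrees.

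### 4.3 Isolating one component

Once the weights can move, the poles of the PL probabilities must cancel. We show that two components can share a pole involving three moving responses only if their weights on those responses are affinely related. This reduces the relation to one affine class of components.

Within that class, we repeatedly pass to the smallest level set of a weight, or of a sum of two weights. A step costs one ranked position if it is only guaranteed to halve the class, and two if it is guaranteed to quarter it. After $\log_2N+O(1)$ positions a single component remains, which is a contradiction. Appendix A.4 gives the full proof.

## 5 Related Work

Zhao et al. (2016) prove that $k$-PL mixtures over at most $2k-1$ alternatives are not identifiable from complete rankings. They also prove generic identifiability over $n\ge6$ alternatives for $k\le\lfloor(n-2)/2\rfloor!$. Zhao and Xia (2019) extend the lower bound to partial orders and show that top-three rankings identify two components. Zhang et al. (2022) use algebraic geometry to prove generic identifiability for several two-component ranking models. The closest work is Li et al. (2026), from which we take the observation model and the distinct-score assumption. In comparison, we find the ranking length that this assumption requires, up to an additive constant, for every $k$.

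Logarithmic thresholds have appeared in other ranking problems. Ammar et al. (2014) construct PL mixtures that agree on rankings of logarithmically small subsets. Mao and Wu (2022) show that groups of $\lfloor\log_2k\rfloor+1$ pairwise comparisons are necessary and sufficient to identify a mixture of $k$ deterministic permutations. Isolating a component by repeated halving is a standard idea in such problems. There, each comparison reveals a coordinate of the component exactly. In our setting, the weights are observed only through ratios whose denominators couple the responses.

Another line of work identifies mixed logit models from continuous variation in observed covariates (Fox et al., 2012). We have one set of responses and no covariates, so the variation must be derived from the relation itself. Our argument that a shared additive level set forces an affine relation is of the kind familiar from web geometry and from Elekes and Rónyai (2000).

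## 6 Conclusion

Augmenting with distinctly scored responses does not make rankings of constant length sufficient. It does reduce the required length from at least linear in $k$ to $\log_2k+O(1)$, and this is optimal. For independently sampled responses with atomless scores, a nearly quadratic number of them achieves this length.

## Limitations and Future Work

We do not determine the optimal number of augmented responses. For arbitrary distinct scores and logarithmic $m$, it lies between $\Omega(k/\log k)$ and $2^{O(k\log k)}$. Both parts of Theorem 4.1 use more than the $k$ responses proposed by Li et al. (2026). The atomless hypothesis in (b) also idealizes sampling from a language model, which has countably many outputs.

Our results concern exact distributions and give no sample complexity. Like the proposition they replace, they use the distribution on all of $\mathcal S_{m',m}$. Annotators must therefore be allowed to rank augmented responses among the top $m$. The results do not justify placing those responses last by convention.

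## A Omitted Technical Materials

### A.1 Notations

For a vector $w$ indexed by responses, we write $w(J)=\sum_{i\in J}w_i$. A *variety* is an irreducible algebraic subset of a complex affine space. For a subfield $E\subseteq\mathbb C$ and a tuple $a$ of complex numbers, $\operatorname{td}(a/E)$ is the transcendence degree of $E(a)$ over $E$.

### A.2 Preliminaries

We use three standard facts from algebraic geometry.

**(V1)** A product of varieties is a variety. A nonconstant polynomial function on a variety takes all but finitely many complex values on each nonempty Zariski-open subset. A nonempty Euclidean-open subset of the smooth locus is Zariski dense.

**(V2)** The common zero set of any family of polynomials of degree at most $d\ge1$ in $N$ variables has at most $d^N$ irreducible components. This is Bézout's inequality (Heintz, 1983).

**(V3)** Let $\bar E$ be the algebraic closure of $E$ in $\mathbb C$. The *locus* of $a$ over $E$ is the common zero set of the polynomials over $\bar E$ that vanish at $a$. It is a variety of dimension $\operatorname{td}(a/E)$. A coordinate of $a$ that is transcendental over $E$ is nonconstant on the locus.

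We call tuples $a_1,\dots,a_s$ *independent over $E$* if $\operatorname{td}(a_1,\dots,a_s/E)=\sum_j\operatorname{td}(a_j/E)$. Their joint locus is then the product of their loci, since it lies in that product and has the same dimension.

We next describe the statistics used in the proof. A *test* consists of disjoint nonempty *blocks* $B_1,\dots,B_p$ of responses and *leaders* $i_1,\dots,i_p$. Writing $J_b=B_1\cup\dots\cup B_b$, we require
$$|J_p|\le m-1,\qquad i_b\in B_{b+1}\ \text{ for }b<p,\qquad i_p\notin J_p.$$
The value of the test at a weight vector $w$ is
$$\phi(w)=\prod_{b=1}^p\frac{w_{i_b}}{1-w(J_b)}.$$
The following lemma is the classical independence of nested choices.

**Lemma A.1.** *For every test, there is a subset of $\mathcal S_{m',m}$ whose probability under $P(\cdot\mid w)$ equals $\phi(w)$ for all $w$.*

*Proof.* Generate a complete PL ranking by sorting independent exponential variables with rates $w_i$. Consider the event that, for each $b$, the best response outside $J_b$ is $i_b$. Since $|J_b|\le m-1$, the top $m$ positions determine this event.

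Its first condition has probability $w_{i_1}/(1-w(J_1))$. Given that condition, memorylessness shows that the responses outside $J_1\cup\{i_1\}$ still follow the PL model with their original weights. Since $J_2\supseteq J_1\cup\{i_1\}$, induction gives the product. ∎

The next lemma separates terms according to their poles.

**Lemma A.2.** *Let $Z_f$, $f\in D$, be varieties with $|D|\ge3$, and fix $g\in D$. For each $c$ in a finite set $C$, let $s_c=\sum_{f\in D}z_c^f$, where $z_c^f$ is a polynomial function on $Z_f$. Let $a_c\in\mathbb C$ with $s_c\not\equiv a_c$, and let $R_c$ be a rational function on $\prod_{f\ne g}Z_f$. Suppose that*
$$\sum_{c\in C}\frac{R_c}{a_c-s_c}=0\quad\text{on }\prod_{f\in D}Z_f.\tag{1}$$
*Let $c^*\in C$ be such that every $z_{c^*}^f$ is nonconstant. Let $K$ be the set of $c\in C$ with $s_c=\lambda_cs_{c^*}+\theta_c$ for some constants $\lambda_c\ne0$ and $\theta_c$. Then (1) also holds with $C$ replaced by $K$.*

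*Proof.* Write $\zeta_f=z_{c^*}^f$ and $s=s_{c^*}$. For $a\in\mathbb C$, let $K_a$ be the set of $c\in K$ with $a_c-s_c=\lambda_c(a-s)$. These sets partition $K$, so it suffices to show that $R=\sum_{c\in K_a}R_c/\lambda_c$ is zero for each $a$. Suppose that $R\ne0$.

*Choosing a point on the pole.* Let $Z_f^\circ$ be the nonempty Zariski-open set of smooth points of $Z_f$ at which $d\zeta_f\ne0$. By (V1), the set $\zeta_g(Z_g^\circ)$ is cofinite. The function $\sum_{f\ne g}\zeta_f$ is nonconstant, so a general point $(t_f)_{f\ne g}$ of $\prod_{f\ne g}Z_f^\circ$ satisfies
$$a-\sum_{f\ne g}\zeta_f(t_f)\in\zeta_g(Z_g^\circ).$$
We thus obtain a point of $\prod_fZ_f^\circ$ at which $s=a$, all $R_c$ are regular, and $R\ne0$.

Let $\Sigma$ be a small connected neighborhood of this point in the complex manifold $\{s=a\}$. All $d\zeta_f$ are nonzero on $\Sigma$. Hence the projections of $\Sigma$ to $\prod_{f\ne g}Z_f^\circ$ and to $Z_g^\circ$ are submersions, and in particular they are open maps.

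*Finding another term with this pole.* The function $R/(a-s)$ is unbounded near every point of $\Sigma$. By (1), at each such point some $a_c-s_c$ with $c\notin K_a$ vanishes. The product of these holomorphic functions is therefore zero on the connected manifold $\Sigma$. So one of them, say $a_c-s_c$, vanishes on all of $\Sigma$.

*Deriving an affine relation.* At each $t\in\Sigma$ we have $ds_c=\rho(t)\,ds$ for a scalar $\rho(t)$. Equivalently,
$$dz_c^f(t_f)=\rho(t)\,d\zeta_f(t_f)\qquad\text{for every }f\in D.$$
Thus $\rho(t)$ is determined by $t_f$ alone, for each $f$.

Choose distinct $f_1,f_2\ne g$. The image of $\Sigma$ in $Z_{f_1}\times Z_{f_2}$ contains a product of nonempty open sets. On the preimage $\Sigma'$ of this product, $\rho$ is a function of $t_{f_1}$ alone and also of $t_{f_2}$ alone, so it is constant.

The projection of $\Sigma'$ to each $Z_f^\circ$ is open, and $d(z_c^f-\rho\zeta_f)=0$ there. By (V1), $z_c^f-\rho\zeta_f$ is constant on $Z_f$. Summing over $f$ and evaluating on $\Sigma'$ gives $a_c-s_c=\rho(a-s)$. Since $s_c\not\equiv a_c$, we have $\rho\ne0$. Hence $c\in K_a$, a contradiction. ∎

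### A.3 Proofs for Propositions 3.1 and 3.2

The first construction uses $m+1$ pairs of responses, one of which must be absent from any top-$m$ list.

*Proof of Proposition 3.1.* Let $\epsilon\in\{\pm1\}^{m+1}$. Start with unnormalized weight $3j$ on response $j$. For each $a\le m+1$, add $\epsilon_a$ to the weight of response $2a-1$ and subtract it from that of response $2a$. The resulting weights are positive and distinct, and their total does not depend on $\epsilon$.

A top-$m$ list misses some pair $\{2a-1,2a\}$, so its probability is unchanged when $\epsilon_a$ is flipped. This flip exchanges the sets $\{\prod_j\epsilon_j=1\}$ and $\{\prod_j\epsilon_j=-1\}$. The uniform mixtures over these two sets therefore have the same top-$m$ distribution. Each has $2^m$ components, and they share none. ∎

**A sampled version.** The same obstruction occurs under the sampling hypothesis of Theorem 4.1(b), for every $L\ge2m+2$. For each $f\in A$, independently draw $U_f$ uniformly from $[2,3]$ and $\tau_f$ uniformly from $\{0,\pm1,\dots,\pm(m+1)\}$. In cluster $\epsilon$, give $f$ the unnormalized weight $U_f+\operatorname{sgn}(\tau_f)\epsilon_{|\tau_f|}$, or $U_f$ if $\tau_f=0$. Give all other responses weight one.

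With positive probability, each nonzero value of $\tau_f$ occurs exactly once. The proof above then shows that the uniform mixture over $\prod_j\epsilon_j=1$ is not identifiable.

*Proof of Proposition 3.2.* Put $d=(m-1)(m'-1)+1\le2k-2$. Let $w(t)$ be the normalization of $(t,1,2,\dots,m'-1)$, for $t>d+m'$. In terms of these unnormalized weights, the nonconstant denominators of $P(\sigma\mid w(t))$ are distinct factors of
$$\Pi(t)=\prod_{j=0}^{d-1}\Big(t+\tbinom{m'}2-j\Big).$$
So $\Pi(t)P(\sigma\mid w(t))$ is a polynomial. Its degree is at most $d$, because probabilities are bounded.

Choose $t_1<\dots<t_{2k}$ in this range, and set
$$\beta_c=\frac{\Pi(t_c)}{\prod_{c'\ne c}(t_c-t_{c'})}.$$
A divided difference on $2k$ points annihilates polynomials of degree at most $2k-2$. Hence $\sum_c\beta_cP(\sigma\mid w(t_c))=0$ for all $\sigma$, and summing over $\sigma$ gives $\sum_c\beta_c=0$. The $\beta_c$ alternate in sign. Their positive and negative parts, once normalized, give the two mixtures. ∎

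### A.4 Proof for Theorem 4.1

We prove both parts together, using the parameters
$$\text{(a): }\ Q=3,\ M=m+2;\qquad\qquad\text{(b): }\ Q=9,\ M=m+212.$$
Longer lists determine shorter ones, so we may assume that $m=\ell+2Q-1$.

In (b), we work on the following event:

**(E)** For every map $c:A\to[k]$, the numbers $\exp r_{c(f)}(f)$, $f\in A$, are algebraically independent over $\mathbb Q$.

For a fixed map, these variables are independent and atomless, and only countably many numbers are algebraic over a finitely generated field. There are finitely many maps, so (E) has probability one. The rest of the proof is deterministic.

Suppose that a different $k$-PL mixture has the same top-$m$ distribution as the true one. Subtract it from the true mixture and collect equal components. This gives distinct weight vectors $w^1,\dots,w^N$ and nonzero reals $\beta_c$ with $\sum_c\beta_cP(\cdot\mid w^c)=0$ and $2\le N\le2k$. By Lemma A.1,
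$$\sum_{c=1}^N\beta_c\,\phi(w^c)=0\qquad\text{for every test.}\tag{2}$$
Since $\lfloor\log_2N\rfloor\le\ell+1$, we also have
$$\lfloor\log_2N\rfloor+2Q-2\le m.\tag{3}$$

Call $c$ *positive* if $\beta_c>0$. Positive components exist, and each is a cluster of the true mixture. Write $w_i=(w_i^c)_{c\le N}\in\mathbb C^N$.

Fix a set $H$ of at most $N$ responses on which no two of the $w^c$ are proportional. To find one, start with any single response and repeatedly add a response that splits a proportionality class.

#### Step 1: Varying the augmented scores

**Lemma A.3.** *There are a set $G\subseteq A\setminus H$ with $|G|\ge M$ and varieties $Z_f\subseteq\mathbb C^N$, $f\in G$, with the following properties.*

1. *We have $w_f\in Z_f$, and every positive coordinate is nonconstant on $Z_f$.*
2. *For every test that uses only responses in $H\cup G$, identity (2) remains true as a rational identity on $\prod_{f\in G}Z_f$ when each $w_f$ is replaced by a variable point $z^f\in Z_f$.*
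3. *In case (a), all the $Z_f$ are equal.*

The denominators in property 2 are positive at the original weights, so they do not vanish identically.

*Proof in case (a).* Let $\mathcal P$ be the space of polynomials on $\mathbb C^N$ of degree at most $m-1$ in each variable. It has dimension $m^N$.

Start with $A'=A\setminus H$. Whenever some polynomial in $\mathcal P$ is nonzero at $w_f$ for at least one and at most $m$ responses $f\in A'$, delete those responses. Each deletion strictly enlarges the subspace of $\mathcal P$ that vanishes at all remaining points. So there are at most $m^N$ deletions, and at the end
$$|A'|\ge L-N-m^{N+1}\ge(m+2)(mN)^N.$$
Here we used $L\ge(mN)^{N+1}\ge2m(mN)^N$ and $N+m^{N+1}\le2m^{N+1}\le(m-2)(mN)^N$.

Let $Z'$ be the common zero set of the polynomials in $\mathcal P$ that vanish at all $w_f$, $f\in A'$. By the stopping rule, any polynomial in $\mathcal P$ that vanishes at all but at most $m$ of these points vanishes on $Z'$.

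Take a test that uses responses from $H$ and $q\le m$ responses from $A'$. Clearing denominators in (2) gives a polynomial $\Psi$ in the $q$ corresponding vectors. It belongs to $\mathcal P$ as a function of each vector, since each component has at most $m-1$ denominators and the leaders are distinct. Relabeling the responses from $A'$ gives another test. Hence
$$\Psi(w_{f_1},\dots,w_{f_q})=0\qquad\text{for all distinct }f_1,\dots,f_q\in A'.$$

We now replace the arguments by arbitrary points of $Z'$, one at a time. At each stage, with the other arguments fixed, $\Psi$ vanishes at all $w_f$, $f\in A'$, except possibly the fewer than $m$ points used in later arguments. It therefore vanishes on $Z'$ in that argument. By induction, $\Psi$ vanishes on $(Z')^q$.

By (V2), $Z'$ has at most $(mN)^N$ irreducible components. One of them, $Z$, contains $w_f$ for at least $m+2$ responses $f\in A'$. Let $G$ be the set of these responses, and put $Z_f=Z$. Every positive coordinate is nonconstant on $Z$ by the distinct-score hypothesis.

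*Proof in case (b).* Let $E_0$ be generated over $\mathbb Q$ by the $\beta_c$, the entries of $w_i$ for $i\in H$, and the normalizers $\sum_j\exp r_c(j)$ of the positive components. Its transcendence degree is at most $N(N+2)$.

For a field $E\supseteq E_0$, call $f\in A$ *good over $E$* if $w_f^c$ is transcendental over $E$ for every positive $c$. Good responses lie outside $H$. For each response $f$ that is not good, some $\exp r_c(f)$ is algebraic over $E$. By (E), the number of such responses is at most the transcendence degree of $E$ over $\mathbb Q$.

Given $E_t$, choose a maximal set $G_t$ of good responses whose vectors $w_f$ are independent over $E_t$. Stop if $|G_t|\ge M$. Otherwise, put $E_{t+1}=E_t(w_f:f\in G_t)$.

A response $f$ that is good over $E_{t+1}$ is good over $E_t$ and lies outside $G_t$. Maximality then gives
$$\operatorname{td}(w_f/E_{t+1})<\operatorname{td}(w_f/E_t).$$
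By induction, every response that is good over $E_t$ satisfies $\operatorname{td}(w_f/E_t)\le N-t$.

If the process reached $E_N$, no response would be good over it. However, the transcendence degree of $E_N$ would be at most
$$N(N+2)+(M-1)\frac{N(N+1)}2\le(M+3)\frac{N(N+1)}2\le3k^2(\ell+232)<L,$$
so some response would be good. The process therefore stops at some $t<N$.

Take $G=G_t$, and let $Z_f$ be the locus of $w_f$ over $E_t$. Property 1 follows from (V3). After clearing denominators, (2) is a polynomial identity over $E_0$ satisfied by $(w_f)_{f\in G}$. It thus holds on the joint locus, which is $\prod_fZ_f$ by independence. This proves property 2. ∎

From now on, all tests use only responses in $H\cup G$. We write $\phi_c$ for the value of a test on component $c$, viewed as a rational function on $\prod_fZ_f$.

#### Step 2: Reducing to one affine class

Fix $g\in G$. For $g\in D\subseteq G$, call a test *$D$-admissible* if its blocks cover $D$, its last block contains $g$, and $g$ is not a leader. For a nonempty set $C\subseteq[N]$, call the pair $(C,D)$ *closed* if
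$$\sum_{c\in C}\beta_c\phi_c=0\qquad\text{for every }D\text{-admissible test.}$$

**Lemma A.4.** *There are a closed pair $(C,D)$ with $|D|\ge3$ and $2^{|D|-3}|C|\le N$, a positive component $c^*\in C$, and constants $\lambda_c\ne0$ and $v_c(f)$ such that, with $\zeta_f=z_{c^*}^f$,*
$$z_c^f=\lambda_c\big(\zeta_f+v_c(f)\big)\ \text{ on }Z_f,\qquad\text{for all }c\in C,\ f\in G.\tag{4}$$

*Proof.* Closed pairs have three properties.

(i) A closed pair remains closed when $D$ is enlarged, since fewer tests are then admissible.

(ii) If $(C,D)$ is closed and $|D|\le m-1$, then $C$ contains a positive component. Indeed, take the test with the single block $D$ and a leader in $H$. At the original weights, every $\phi_c$ is a positive real number, so the $\beta_c$, $c\in C$, cannot all be negative.

(iii) Let $(C,D)$ be closed with $|D|\ge3$, and let $c^*\in C$ be positive. Put $s_c^D=\sum_{f\in D}z_c^f$. Let $K(D)$ consist of those $c\in C$ for which $s_c^D$ is a nonconstant affine function of $s_{c^*}^D$. Then $(K(D),D)$ is closed, and so is $(C\setminus K(D),D)$ if this difference is nonempty.

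To prove (iii), take a $D$-admissible test and fix the variables outside $D$ at general values. The variable $z^g$ occurs only in the last denominator. Hence $\beta_c\phi_c=R_c/(a_c-s_c^D)$, where $a_c$ is a constant and $R_c$ does not depend on $z^g$. Lemma A.2 shows that the sum over $K(D)$ vanishes. The set $K(D)$ does not depend on the fixed values, so this sum vanishes identically. Subtraction gives the claim for the complement.

Now choose a closed pair with $|D|\ge3$ and $2^{|D|-3}|C|\le N$ for which $|C|$ is smallest. Such pairs exist, since we can take $C=[N]$ and $|D|=3$. By (3), we have $|D|\le m-1$, so (ii) gives a positive $c^*\in C$. By (iii) and minimality, $K(D)=C$.

Let $f\in G\setminus D$. If $K(D\cup\{f\})\ne C$, then either this set or its complement in $C$ is nonempty and has size at most $|C|/2$. By (i) and (iii), it forms a closed pair with $D\cup\{f\}$. That pair satisfies the size constraint, which contradicts minimality. Thus $K(D\cup\{f\})=C$.

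For $c\in C$, we therefore have $s_c^D=\lambda_cs_{c^*}^D+\theta_c$ with $\lambda_c\ne0$, and a similar identity for each $D\cup\{f\}$. Varying one variable in $D$ shows that all these identities have the same slope $\lambda_c$. Varying each $z^f$ separately then gives (4). ∎

#### Step 3: Isolating one component

Take $(C,D)$ from Lemma A.4 and put $h=|D|-3$. For $i\in H$, define $v_c(i)=w_i^c/\lambda_c\ne0$. Every $j\in H\cup G$ now defines a function $v(j):c\mapsto v_c(j)$ on $C$, and we write $v_c(B)=\sum_{j\in B}v_c(j)$. By the choice of $H$, any two members of $C$ are separated by some $v(i)$ with $i\in H$.

**Lemma A.5.** *Let $S\subseteq C$, and let $G'\subseteq G$ with $|G\setminus G'|\le m$. Suppose that every $v(f)$, $f\in G'$, takes more than $Q$ values on $S$. Then $v(f)+v(f')$ takes at least four values on $S$ for some distinct $f,f'\in G'$.*

*Proof.* In case (a), all the $Z_f$ are equal, so all the $v(f)$ are equal by (4). Any two members of $G'$ will do.

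In case (b), we have $|G'|\ge212$. Fix $f_0\in G'$ and ten members of $S$ on which $v(f_0)$ is injective. We may assume that $v(f_0)+v(f)$ takes at most three values for each other $f\in G'$. Each such sum is then constant on four of the ten members. Since $\binom{10}4=210$, two responses $f,f'$ share the same four members. On those members, $v(f)+v(f')$ equals a constant minus $2v(f_0)$, so it takes four values. ∎

**Reserving responses.** Choose $g'\in D\setminus\{g\}$. Define $Q-1$ disjoint *cores* as follows. Set $\Gamma_1=D\setminus\{g,g'\}$ and $\Gamma_{Q-1}=\{g,g'\}$. For $1<a<Q-1$, let $\Gamma_a$ be a two-element subset of $G\setminus D$. Reserve the cores and one further response $i^*\in G$. This reserves $h+2Q-2$ responses in total.

**Shrinking the class.** Start with $S=C$. Call a response in $H\cup G$ *available* if it is neither reserved nor previously used. While $|S|\ge2$, make one of two moves.

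- *Single.* Use an available response $j$ such that $v(j)$ takes between $2$ and $Q$ values on $S$. Replace $S$ by a smallest nonempty level set of $v(j)$ in $S$.
- *Pair.* Use two available responses $j,j'$, with $j'\in G$, such that $v(j)+v(j')$ takes at least four values on $S$. Replace $S$ by a smallest nonempty level set of this sum in $S$.

After $u$ responses have been used, we have $2^u|S|\le|C|$, and hence $2^{h+u}\le N$. By (3), the number of reserved and used responses satisfies
$$h+u+2Q-2\le m.\tag{5}$$

We claim that a move can always be made while keeping $v(i)$ constant on $S$ for every used $i\in H$. Choose $i\in H$ with $v(i)$ nonconstant on $S$. By this invariant, $i$ is available. There are two cases.

Suppose first that some available $f\in G$ has $v(f)$ constant on $S$. If $v(i)$ takes at most three values on $S$, use $i$ as a single. Otherwise, use the pair $i,f$. In both cases $v(i)$ is constant on the new $S$.

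Suppose instead that $v(f)$ is nonconstant on $S$ for every available $f\in G$. If one of these functions takes at most $Q$ values, use its response as a single. Otherwise, (5) and Lemma A.5 provide a pair in $G$.

The process therefore ends with $S=\{c_0\}$ for some $c_0\in C$.

**Building the tests.** Let $e$ be any map from the singles to $\{0,1,\dots,Q-1\}$. Add each single $j$ to the core $\Gamma_{e(j)}$, omitting it if $e(j)=0$. Form the blocks $B_1,\dots,B_p$ in the following order: the enlarged $\Gamma_1$, then the pairs, then the enlarged $\Gamma_2,\dots,\Gamma_{Q-1}$.

In each original core and each pair, designate one member of $G$ as the *pivot*, choosing $g$ in the last core. In each pair and each core except $\Gamma_1$, the other original member is a leader. The last leader is $i^*$. The pivots and leaders do not depend on $e$. By (5), this is a $D$-admissible test.

Substitute (4) into $\sum_{c\in C}\beta_c\phi_c=0$, and divide each numerator and denominator of $\phi_c$ by $\lambda_c$. By (V1), the $\zeta_f$ range independently over cofinite subsets of $\mathbb C$, so we may treat them as indeterminates. Put
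$$T_b=\sum_{f\in G\cap J_b}\zeta_f.$$
Replacing the pivot variables by $T_1,\dots,T_p$ is an invertible linear change of variables. The $b$-th denominator becomes $\lambda_c^{-1}-v_c(J_b)-T_b$.

A leader $f\in G$ contributes the numerator $\zeta_f+v_c(f)$, and a leader $i\in H$ contributes $v_c(i)$. No leader is a pivot. We may therefore take the coefficient of the product of the $\zeta_f$ over the leaders in $G$, which gives
$$\sum_{c\in C}\beta_c\nu_c\prod_{b=1}^p\frac1{\lambda_c^{-1}-v_c(J_b)-T_b}=0.$$
Here $\nu_c\ne0$ is the product of the $v_c(i)$ over the leaders in $H$, and it does not depend on $e$.

The functions $\prod_b(a_b-T_b)^{-1}$ are linearly independent for distinct $(a_1,\dots,a_p)$. So the coefficients $\beta_c\nu_c$ sum to zero on each level set of $c\mapsto(\lambda_c^{-1}-v_c(J_b))_{b\le p}$. Passing to successive differences, we obtain, for every function $F:\mathbb C^p\to\mathbb C$,
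$$\sum_{c\in C}\beta_c\nu_c\,F\big(v_c(B_1)-\lambda_c^{-1},\,v_c(B_2),\dots,v_c(B_p)\big)=0.\tag{6}$$

**Reaching a contradiction.** Choose $\mu>0$ small enough that $x\mapsto\exp(\mu x)$ is injective on the finite set of all values $v_c(j)$. Take $F$ to be a product with one factor per block. For a pair, the factor is the indicator of the value selected in that move. For the block with core $\Gamma_a$, the factor is $x\mapsto\exp(a\mu x)$.

With $X_{c,j}=\exp(\mu v_c(j))$, equation (6) becomes
$$\sum_{c\in C}\omega_c\,\chi_c\prod_{\text{singles }j}X_{c,j}^{\,e(j)}=0,\tag{7}$$
where
$$\omega_c=\beta_c\nu_c\exp\Big(\mu\sum_{a=1}^{Q-1}a\,v_c(\Gamma_a)-\mu\lambda_c^{-1}\Big)\ne0.$$
The factor $\chi_c$ is one if $c$ has the selected value for every pair, and zero otherwise. Neither $\omega_c$ nor $\chi_c$ depends on $e$.

Since (7) holds for every $e$, it remains true when each power $X_{c,j}^{e(j)}$ is replaced by $q_j(X_{c,j})$, for any polynomials $q_j$ of degree at most $Q-1$. When the single $j$ was used, $X_{c,j}$ took at most $Q$ values on the current set $S$. By interpolation, choose $q_j$ to equal one at the selected value and zero at the others.

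Every $c\ne c_0$ now contributes zero, because of the factor belonging to the move that removed it from $S$. The component $c_0$ contributes $\omega_{c_0}$. Hence $\omega_{c_0}=0$, a contradiction. This proves both parts of Theorem 4.1. ∎
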